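# Life histories and dominated strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection in an age-structured population where payoffs are numbers of offspring and all strategies share a life history $k$ (net fertility as a function of age). For continuous $k$ satisfying mild support and tail conditions, we determine exactly when strictly dominated strategies are eliminated in all games. Dominated pure strategies are eliminated if and only if $k>0$ on $(0,\infty)$ and an explicit family of kernels built from $k$ is positive semidefinite. Mixed strategies dominated by pure ones are eliminated if and only if $k>0$ on $(0,\infty)$ and these kernels are negative semidefinite. Only the exponential life history, which gives the replicator dynamics, has both properties. If individuals breed in the last of $n$ successive exponential stages, the first property holds exactly for $n=1$ and the second exactly for $n\le3$. Whenever newborns are infertile, a dominated pure strategy survives in some symmetric $4\times4$ game, for an open set of initial conditions.

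## 1. Introduction

Does natural selection remove strictly dominated strategies? Even when payoffs are measured in fitness, the answer depends on how generations succeed each other. The continuous-time replicator dynamics removes all of them (Akin, 1980; Samuelson and Zhang, 1992). With discrete generations, a pure strategy dominated by a mixed one may survive (Dekel and Scotchmer, 1992). Elimination is restored in a given game when the model is close enough to continuous time (Cabrales and Sobel, 1992; Björnerstedt et al., 1996).

Building on Hofbauer and Weibull (1996), Viossat (2011) explains these facts by a duality. Growth rates that are convex in payoffs eliminate dominated pure strategies. Concave ones eliminate mixed strategies dominated by pure strategies. Discrete generations introduce a logarithm, and so fall on the concave side.

In these models age plays no role. Once individuals mature and grow old, the growth rate of a strategy depends on its past payoffs, and the theory no longer applies. We determine for which life histories each half of the duality holds, in the standard renewal model of demography with payoffs acting on fertility. Elimination of dominated pure strategies turns out to fail as soon as there is a juvenile stage or a last fertile age. The dual property withstands two exponential juvenile stages, but not three.

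The survival results of Hofbauer and Sandholm (2011) and Mertikopoulos and Viossat (2022) rely on an advantage to rare or frequent strategies, which is absent here. Game dynamics with delays or age structure have been studied with other questions in mind (Alboszta and Miękisz, 2004; Argasinski and Broom, 2021). Extending Kingman (1961), Clairambault et al. (2011) show that the growth rate of an age-structured population is always convex in the *logarithms* of birth rates. Domination involves arithmetic means, so we need convexity or concavity in the birth rates themselves. Our characterization of these two properties appears to be new. Its concave half uses a log-concavity criterion of Chen et al. (2025).

Section 2 introduces the model and two classes of life histories. Section 3 contains the main results, and Section 4 classifies standard life histories. Section 5 shows that the conditions remain necessary in single-population dynamics, and Section 6 discusses the scope of the results. Appendix A treats iterated domination. Appendices B and C complete the proofs.

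## 2. Framework and classes of life histories

As in Viossat (2011), a large population with pure strategies $I=\{1,\dots,N\}$ faces an unspecified opponent. The opponent's strategy $\mathbf y(t)$ is a continuous function of time with values in a compact set $S_{opp}$. The payoffs $U_i:S_{opp}\to(0,\infty)$ are continuous, and $U_{\mathbf p}=\sum_ip_iU_i$ for a mixed strategy $\mathbf p$. Single-population dynamics correspond to $\mathbf y(t)=\mathbf x(t)$, with $\mathbf x$ defined below.

**Dynamics.** An individual reaches age $a$ with probability $\ell(a)$, and then plays the game at rate $m(a)$. Its payoff is its number of offspring, who inherit its strategy. The *life history* is $k=\ell m$. If $R_i(t)$ is the rate at which strategy $i$ is played at time $t$, then

$$R_i(t)=h_i(t)+\int_0^tk(t-s)\,U_i(\mathbf y(s))\,R_i(s)\,ds,\qquad x_i=\frac{R_i}{\sum_jR_j}.\tag{1}$$

Here $h_i$ is the contribution of individuals born before time $0$, and $x_i$ is the frequency of strategy $i$ among those who play. An extra death rate common to all ages and strategies, such as density regulation, would not affect $\mathbf x$.

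If $k(a)=e^{-\delta a}$ and $h_i$ is proportional to $k$, then $\dot R_i=(U_i-\delta)R_i$, and $\mathbf x$ follows the replicator dynamics.

**Assumptions.** Write $\hat k(z)=\int_0^\infty k(a)e^{-za}da$. Throughout, we assume:

- **(A1)** $k:[0,\infty)\to[0,\infty)$ is continuous, and $\{a>0:k(a)>0\}$ is an interval $(\alpha,\beta)$, with $0\le\alpha<\beta\le\infty$.
- **(A2)** There is $\sigma_0\in[-\infty,\infty)$ such that $k(a)=O(e^{\sigma a})$ for every $\sigma>\sigma_0$, and $\hat k(\sigma)\to\infty$ as $\sigma\downarrow\sigma_0$.

Assumption (A2) holds if $\beta<\infty$, for gamma densities, and for models with finitely many exponential stages. It ensures that each constant payoff $u>0$ has a *Malthusian rate* $r(u)$, defined by $u\hat k(r(u))=1$. The function $r$ is continuous and strictly increasing.

A function $h\ge0$ is *admissible* if it is continuous, positive on $[0,\alpha]$, and $O(e^{\sigma t})$ for every $\sigma>\sigma_0$. This holds, for instance, if the founders were born at a positive continuous rate during a time interval $[-A,0]$ with $A>\alpha$. An initial condition $(h_i)$ is *interior* if every $h_i$ is admissible. Then $R_i(t)>0$ for all $t\ge0$.

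A neighbourhood of $(h_i)$ is a set containing, for some $\delta>0$, all interior initial conditions $(h_i')$ with $|h_i'-h_i|\le\delta h_i$.

**Domination and elimination.** Strategy $\mathbf q$ is *dominated* by $\mathbf p$ if $U_{\mathbf p}>U_{\mathbf q}$ on $S_{opp}$; domination is always strict. Strategy $\mathbf q$ is *eliminated* if $\prod_ix_i(t)^{q_i}\to0$, and it *survives* otherwise. For a pure strategy $i$, elimination means $x_i(t)\to0$.

**Classes of life histories.** If $k>0$ on $(0,\infty)$, let

$$G_T(s,t)=G_T(t,s)=\frac{k(t-s)\,k(T)}{k(t)\,k(T-s)}-1,\qquad 0<s\le t<T.\tag{2}$$

*Definition.* A life history is *clustered* if it is positive on $(0,\infty)$ and every matrix $\big(G_T(t_i,t_j)\big)_{i,j}$, with $0<t_1<\dots<t_n<T$, is positive semidefinite. It is *spaced* if it is positive on $(0,\infty)$ and all these matrices are negative semidefinite.

Multiplying $k(a)$ by $ce^{\sigma a}$, with $c>0$, leaves $G_T$ unchanged.

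## 3. Intuition and main results

**Intuition.** Consider a line of descent from an individual born at time $0$ to one who plays at time $T$. If the intermediate births occur at the dates $S=\{t_1<\dots<t_n\}$, the life history gives this line the weight

$$w(S)=k(t_1)\,k(t_2-t_1)\cdots k(T-t_n),\qquad w(\emptyset)=k(T).$$

For $s\neq t$, the number $1+G_T(s,t)$ is the odds ratio $w(\{s,t\})w(\emptyset)/[w(\{s\})w(\{t\})]$. So $G_T$ measures whether births along a line attract or repel each other. If they attract, a lineage can exploit a good period repeatedly, which favours strategies with fluctuating payoffs. If they repel, steady payoffs are favoured. These should be the analogues of convex and concave growth rates.

**Theorem 1.** *For every game, every behaviour of the opponent and every interior initial condition:*

*(a) pure strategies dominated by pure strategies are eliminated;*

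*(b) if $k$ is clustered, all dominated pure strategies are eliminated;*

*(c) if $k$ is spaced, all mixed strategies dominated by pure strategies are eliminated.*

Both conditions are necessary.

**Theorem 2.** *(a) If $k$ is not clustered, there are a $3\times3$ game and a periodic Lipschitz behaviour of the opponent such that strategy $3$ is dominated by $(\frac12,\frac12,0)$, but $x_3(t)\to1$ from every interior initial condition.*

*(b) If $k$ is not spaced, there are a $3\times3$ game and a periodic Lipschitz behaviour of the opponent such that $(\frac12,\frac12,0)$ is dominated by strategy $3$, but $\liminf x_1(t)x_2(t)>0$ from every interior initial condition.*

*(c) All dominated strategies, pure or mixed, are eliminated in all games, against all behaviours and from all interior initial conditions if and only if $k$ is exponential.*

The proofs use three tools. Call *stream* a continuous function $V$ of time with values in a compact subset of $(0,\infty)$. Let $R[V,h]$ be the solution of $R=h+k*(VR)$, where $*$ is convolution on $[0,t]$. The solution issued from a single birth at time $0$ is

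$$Z_T(V):=R[V,k](T)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<T}w(\{t_1,\dots,t_n\})\prod_{j=1}^nV(t_j)\,dt_j.\tag{3}$$

The $n$th term is at most $(\max_{[0,T]}k)^{n+1}\|V\|_{L^1}^n/n!$, so $Z_T$ extends continuously to $L^1(0,T)$. The main step is the following.

**Proposition 3.** *(a) If $k$ is clustered (resp. spaced), then $\ln Z_T$ is convex (resp. concave) on the set of streams, for every $T>0$.*

*(b) If $k$ is not clustered, there are $T>0$ and streams $F_1,F_2$ such that*

$$Z_T\Big(\frac{F_1+F_2}2\Big)^2>Z_T(F_1)\,Z_T(F_2).\tag{4}$$

*If $k$ is not spaced, the same holds with the opposite strict inequality.*

The other two tools are proved in Appendix B. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Lemma 4.** *Fix $0<\underline u<\bar u$, $\varepsilon\ge0$ and admissible $h,\tilde h$. There are constants $C$ and $\kappa\ge0$, with $\kappa>0$ if $\varepsilon>0$, such that the following holds. If $V,\tilde V$ are streams with values in $[\underline u,\bar u]$ and $\tilde V\ge(1+\varepsilon)V$ on $[s,t]$, then $R=R[V,h]$ and $\tilde R=R[\tilde V,\tilde h]$ satisfy*

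$$\frac{R(t)}{\tilde R(t)}\le Ce^{-\kappa(t-s)}\frac{R(s)}{\tilde R(s)}.$$

By linearity, replacing $h$ with a function between $\mu h$ and $M\mu h$, for any $\mu>0$, multiplies $C$ by at most $M$. The same holds for $\tilde h$.

**Lemma 5.** *If $V$ is a periodic stream, there are $\Lambda(V)\in[r(\min V),r(\max V)]$ and a positive continuous periodic function $P$ such that $X(t)=e^{\Lambda(V)t}P(t)$ solves*

$$X(t)=\int_0^\infty k(a)V(t-a)X(t-a)\,da,\qquad t\in\mathbb R.$$

*For every admissible $h$, $R[V,h](t)\asymp e^{\Lambda(V)t}$. Moreover, $\Lambda$ is invariant under time shifts, and $\theta\mapsto\Lambda(\theta V)$ is continuous on $(0,\infty)$.*

**Proof of Theorem 1.** Let $\mathbf p$ dominate $\mathbf q$. By compactness, $U_{\mathbf p}\ge(1+\varepsilon)U_{\mathbf q}$ for some $\varepsilon>0$. Fix an admissible $h$, let $R_{\mathbf p}=R[U_{\mathbf p}(\mathbf y(\cdot)),h]$, and define $R_{\mathbf q}$ likewise. By Lemma 4, $R_{\mathbf q}/R_{\mathbf p}\to0$. By the same lemma with $\varepsilon=0$, the choice of $h$ only affects solutions by bounded factors. This proves (a).

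Now let $k>0$ on $(0,\infty)$. For any stream $V$, the functions $t\mapsto Z_{1+t}(V)$ and $t\mapsto R[V,h](1+t)$ solve the renewal equation with stream $V(1+\cdot)$ and admissible forcing terms. Hence $Z_t(V)\asymp R[V,h](t)$ for $t\ge1$.

If $k$ is clustered and $\mathbf q$ is the pure strategy $j$, Proposition 3(a) gives
$$R_{\mathbf p}\le C\prod_iR_i^{p_i}\le C\sum_iR_i.$$
Since $R_j\asymp R_{\mathbf q}$, we get $x_j\to0$.

If $k$ is spaced and $\mathbf p$ is the pure strategy $j$, it gives $\prod_iR_i^{q_i}\le CR_{\mathbf q}=o(R_j)$. Hence $\prod_ix_i^{q_i}\to0$. ∎

**Proof of Theorem 2.** Take $T,F_1,F_2$ from Proposition 3(b). By $L^1$-continuity, we may assume that $F_1,F_2$ are Lipschitz and equal to $1$ at $0$ and $T$. The three values of $Z_T$ in (4) are positive, since if one vanished, all would.

To turn (4) into an inequality between long-run growth rates, we repeat these streams and separate the repetitions by short periods of very high fertility. Almost every line of descent then has a birth in each of these periods.

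Let $L=T+\delta$. For $n\ge1$, call $[(n-1)L,\,nL-\delta]$ the $n$th *window* and $[nL-\delta,\,nL]$ the $n$th *boom*. Let $V_1$ follow $F_1$ in odd windows and $F_2$ in even windows. In every boom, let it follow the same Lipschitz profile $g\ge1$, equal to $1$ at both ends. Put $V_2=V_1(\cdot+L)$ and $\bar V=(V_1+V_2)/2$.

Let $V$ be $V_1$ or $\bar V$, and let $R=R[V,h]$ with $h$ admissible. Let $z_n$ be the value of $Z_T$ on the $n$th window. Let $b_n$ be the integral of $VR$ over the $n$th boom, and set $b_0=1$. Sorting lines of descent by their last birth in a boom gives

$$R(t)=R^0(t)+\int_{\text{booms}\,\cap\,[0,t]}W(s,t)\,V(s)R(s)\,ds.$$

Here $R^0$ and $W(s,\cdot)$ are the solutions issued from $h$ and from one birth at time $s$, respectively, when $V$ is replaced by $0$ during booms. They do not depend on $g$.

Fix a small $\eta>0$. For $t$ in the $n$th boom:

- if $s\le t$ is in the same boom, $W(s,t)=k(t-s)$;
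- if $s$ is in boom $n-1$, then $|W(s,t)-z_n|\le\eta$ by (3), provided that $\delta$ is small;
- if $s$ is in boom $n-j$, then $W(s,t)\le C^j$, and likewise $R^0(t)\le C^n$, by Gronwall's lemma.

Let $\Gamma=\int_0^\delta gY$, where $Y=1+k*(gY)$. This is the number of births produced in one boom by a forcing term equal to $1$. For $n\ge2$, we obtain

$$\Gamma(z_n-\eta)\,b_{n-1}\ \le\ b_n\ \le\ \Gamma\Big[(z_n+\eta)\,b_{n-1}+\sum_{j=2}^nC^jb_{n-j}\Big].$$

Since $\Gamma\ge\int g$, we can choose $g$ so that $\sum_{j\ge2}C^j(2\eta\Gamma)^{1-j}\le\eta$. By induction, $b_n\le C'\prod_{m\le n}\Gamma(z_m+2\eta)$. As $b_n\asymp e^{nL\Lambda(V)}$ by Lemma 5,

$$(z_1-\eta)(z_2-\eta)\le\Gamma^{-2}e^{2L\Lambda(V)}\le(z_1+2\eta)(z_2+2\eta).$$

For $V=\bar V$, the product $z_1z_2$ is the left side of (4). For $V=V_1$, it is the right side. So for small $\eta$, $\Lambda(\bar V)$ is larger than $\Lambda(V_1)=\Lambda(V_2)$ in case (a), and smaller in case (b).

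Let $V_3=\theta\bar V$, with $\theta<1$ in case (a) and $\theta>1$ in case (b). For $\theta$ close to $1$, the same inequalities hold for $\Lambda(V_3)$.

Choose a triangle in $(0,\infty)^2$ containing the curve $(V_1,V_2)$. Let its vertices be the payoffs $(U_1,U_2)$ against the opponent's three pure strategies, and let $U_3=\theta(U_1+U_2)/2$. If $\mathbf y(t)$ is the vector of barycentric coordinates of $(V_1(t),V_2(t))$, then $R_i\asymp e^{\Lambda(V_i)t}$. This proves (a) and (b).

For (c), suppose that all dominated strategies are always eliminated. Then $k$ is both clustered and spaced, so $G_T\equiv0$. On the diagonal, this reads $k(0)k(s+t)=k(s)k(t)$, so $k$ is exponential. Conversely, if $k$ is exponential, then $\ln Z_T$ is affine. In the proof of Theorem 1, we then have $R_{\mathbf p}\asymp\prod_iR_i^{p_i}$ and $R_{\mathbf q}\asymp\prod_iR_i^{q_i}$, and $\mathbf q$ is eliminated. ∎

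**Proof of Proposition 3.** For a finite set $S\subset(0,T)$ and $s\notin S$, let $\rho_S(s)=w(S\cup\{s\})/w(S)$. For distinct $s,t\notin S$, the product form of $w$ gives

$$\frac{w(S\cup\{s,t\})}{w(S)}-\rho_S(s)\rho_S(t)=\rho_S(s)\rho_S(t)\,G_{b-a}(s-a,t-a)\tag{5}$$

if $s$ and $t$ lie in the same component $(a,b)$ of $(0,T)\setminus S$. Otherwise the left side is zero. For a continuous function $d$, let $w_0=w$ and

$$w_1(S)=\int w(S\cup\{s\})\,d(s)\,ds,\qquad w_2(S)=\iint w(S\cup\{s,t\})\,d(s)d(t)\,ds\,dt.$$

For $m\le2$, the $m$th derivative of $Z_T$ at $V$ in the direction $d$ is obtained by replacing $w$ with $w_m$ in (3).

*Part (a), clustered case.* By (5), $w_1(S)^2\le w_0(S)w_2(S)$ for all $S$. The Cauchy–Schwarz inequality gives $(Z_T')^2\le Z_TZ_T''$, so $\ln Z_T$ is convex.

*Part (a), spaced case.* Log-concavity is not preserved by sums, so another argument is needed. We use the following criterion of Chen et al. (2025, Theorem 1.14 and Proposition 3.8), and include a short proof.

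> Let $P(\mathbf u)=\sum_{S\subset\{1,\dots,n\}}c_S\prod_{j\in S}u_j$, with all $c_S>0$, and let $\partial^S=\prod_{j\in S}\partial_j$. If the Hessian of $\ln\partial^SP$ at $0$ is negative semidefinite for every $S$, then $\ln P$ is concave on $\mathbb R_+^n$.

By induction on $n$, the Hessian $H_j$ of $\ln\partial_jP$ is negative semidefinite on $\mathbb R^n_+$. Let $H$ be the Hessian of $\ln P$, and let $\pi_j=\partial_jP/P>0$. Since $\nabla\pi_j=H\mathbf e_j$,

$$\partial_jH=\nabla^2\pi_j=\pi_j(H_j-H)+\pi_j^{-1}H\mathbf e_j\mathbf e_j^{\top}H.$$

Fix $\mathbf u\in\mathbb R^n_+$, and evaluate all these quantities at $\theta\mathbf u$, for $0\le\theta\le1$. Then

$$\frac{dH}{d\theta}=BH+HB^{\top}+\sum_ju_j\pi_jH_j,\qquad\text{where } 2B=H\operatorname{diag}(u_j/\pi_j)-\Big(\sum_ju_j\pi_j\Big)\mathrm{Id}.$$

Let $\Phi'=B\Phi$ and $\Phi(0)=\mathrm{Id}$. The matrix $\Phi^{-1}H(\Phi^{-1})^{\top}$ is negative semidefinite at $\theta=0$, and its derivative is negative semidefinite. Hence $H$ is negative semidefinite at $\mathbf u$. This proves the criterion.

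Apply it with $t_j=jT/(n+1)$ and $c_S=w(\{t_j:j\in S\})$. For indices outside $S$, the off-diagonal entries of the Hessian of $\ln\partial^SP$ at $0$ are given by (5). The diagonal entries are $-\rho_S(t_j)^2$. Since $G\ge-1$, these are at most the right side of (5) evaluated at $s=t=t_j$. So the Hessian is negative semidefinite, and $\ln P$ is concave.

Finally, take $u_j=V(t_j)T/(n+1)$. The homogeneous parts of $P(\mathbf u)$ are Riemann sums for the terms of (3), and the part of degree $m$ is at most $C^{m+1}/m!$, uniformly in $n$. Thus $P(\mathbf u)\to Z_T(V)$ as $n\to\infty$, and $\ln Z_T$ is concave.

*Part (b).* Suppose that
$$\Delta=Z_T(F_1)Z_T(F_2)-Z_T\big((F_1+F_2)/2\big)^2$$
is nonnegative (resp. nonpositive) for all $T$ and all streams. By continuity, the same holds for nonnegative integrable $F_1,F_2$. Taking $F_1=2\varepsilon d^+$ and $F_2=2\varepsilon d^-$ gives

$$\Delta=\varepsilon^2\big[k(T)w_2(\emptyset)-w_1(\emptyset)^2\big]+O(\varepsilon^3).$$

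The bracket equals $\iint K_T(s,t)d(s)d(t)\,ds\,dt$, where $K_T$ is the continuous symmetric kernel

$$K_T(s,t)=k(s)k(T-t)\big[k(t-s)k(T)-k(t)k(T-s)\big],\qquad s\le t.\tag{6}$$

So $K_T$ is positive (resp. negative) semidefinite. If $k>0$ on $(0,\infty)$, then
$$K_T(s,t)=k(s)k(T-s)\,k(t)k(T-t)\,G_T(s,t),$$
and $k$ is clustered (resp. spaced).

It remains to show that $\alpha=0$ and $\beta=\infty$. If $\Delta\ge0$, then $K_{2s}(s,s)\ge0$ gives $k(0)k(2s)\ge k(s)^2>0$ for every $s\in(\alpha,\beta)$, which implies both. The case $\Delta\le0$ is treated in Appendix C. ∎

## 4. Stage-structured and other life histories

Suppose that individuals go through $n$ successive stages, with constant transition and death rates, and play at a constant rate in the last stage only. Then $k$ is proportional to a convolution of $n$ exponential functions. We call this an *$n$-stage life history*. The rates may differ from stage to stage.

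**Proposition 6.**

*(a) Every positive log-convex life history is clustered. No life history with $k(0)=0$ is clustered.*

*(b) If $\beta<\infty$, or if $k(a)=o(a^2)$ as $a\to0$, then $k$ is neither clustered nor spaced.*

*(c) An $n$-stage life history is clustered if and only if $n=1$. It is spaced if and only if $n\le3$.*

*(d) The life history $k(a)=a^{\nu-1}e^{-\delta a}$, with $\nu\ge1$, is spaced if and only if $\nu\le3$.*

**Proof.** (a) Let $\psi=\ln k$ be convex. By uniform approximation on $[0,T]$, we may assume it smooth. Then

$$\ln(1+G_T(s,t))=\iint_{0<a<b<T}\psi''(b-a)\,\mathbf 1_{(a,b)}(s)\,\mathbf 1_{(a,b)}(t)\,da\,db.$$

This kernel is positive semidefinite. By the Schur product theorem and the exponential series, so is $G_T$. If $k(0)=0$ and $G_T$ is defined, then $G_T(s,s)=-1$.

(b) We may assume that $k>0$ on $(0,\infty)$ and $k(a)=o(a^2)$. By (a), $k$ is not clustered. If it were spaced, we could write $-G_T(s,t)=\langle e_s,e_t\rangle$ with unit vectors $e_s$ of a Hilbert space. Then
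$$\|e_s-e_t\|^2=2(1+G_T(s,t))=o(|t-s|^2),$$
locally uniformly, so $s\mapsto e_s$ would be constant. But $1+G_T(s,t)>0$ for $s\ne t$.

(c) We have $k(a)\sim ca^{n-1}$ at $0$. By (a) and (b), it remains to show that $k$ is spaced for $n=2,3$.

After multiplying $k$ by a constant and an exponential, we may assume that it is the fundamental solution of a monic differential operator $\mathcal L$ of order $n$, with constant coefficients, whose characteristic roots are real and sum to zero. If $\mu\ge0$ is the largest root, then $k'-\mu k$ is a convolution of exponentials. So $k'\ge0$.

Given a continuous $d$, let $f=k*(dk)$ and $v=f/k$. Then $\mathcal Lf=dk$, and
$$w_1(\emptyset)=f(T),\qquad w_2(\emptyset)=2\,(k*(df))(T).$$
Using $\mathcal Lk=0$, Leibniz's rule gives

$$\mathcal L(kv^2)=2df+E,\qquad E=\begin{cases}2kv'^2&\text{if }n=2,\\ 6k'v'^2+3k\,(v'^2)'&\text{if }n=3.\end{cases}$$

Near $0$, $v^{(j)}(s)=O(s^{n-j})$ for $j\le n$, so $kv^2$ has zero initial data. Convolving with $k$ gives

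$$\frac{w_1(\emptyset)^2}{k(T)}-w_2(\emptyset)=\int_0^Tk(T-s)E(s)\,ds.$$

For $n=2$, the right side is nonnegative. For $n=3$, an integration by parts turns it into

$$3\int_0^T\big[k'(s)k(T-s)+k(s)k'(T-s)\big]v'(s)^2\,ds\ \ge\ 0.$$

So the kernel (6) is negative semidefinite.

(d) The case $\nu>3$ follows from (b), and the case $\nu=1$ is clear. Let $J$ be the kernel $-G_T$ for $\nu=3$. By (c), it is positive semidefinite with unit diagonal, so $|J|\le1$. For $1<\nu\le3$,
$$-G_T=1-(1-J)^{(\nu-1)/2}.$$
This is a power series in $J$ with nonnegative coefficients, hence a positive semidefinite kernel. ∎

## 5. Survival of dominated strategies in single-population dynamics

In Theorem 2, the fluctuations are supplied by the opponent. We now let the population generate them: $\mathbf y(t)=\mathbf x(t)$. When payoffs are positive and Lipschitz on the simplex, (1) has a unique solution, defined for all times.

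### 5.1 Four strategies and linear payoffs

**Theorem 7.** *Suppose that the Malthusian rate $r$ is not convex. This holds whenever $k(0)=0$ or $\beta<\infty$. Then there is a symmetric two-player $4\times4$ game in which a dominated pure strategy survives, for a nonempty open set of initial conditions.*

**Proof.** As $u\to\infty$, $r(u)/u=r(u)\hat k(r(u))\to k(0)$. So if $k(0)=0$, the strictly increasing function $r$ is not convex. If $\beta<\infty$, then $r(u)\to-\infty$ as $u\to0$, which also rules out convexity.

Choose $0<c<a<b$ such that $2a<b+c$ and $2r(a)>r(b)+r(c)$. We use a game of the type introduced by Dekel and Scotchmer (1992) and Hofbauer and Weibull (1996):

$$\begin{pmatrix}a&c&b&b\\ b&a&c&b\\ c&b&a&b\\ a+\varepsilon&a+\varepsilon&a+\varepsilon&c\end{pmatrix}.$$

For small $\varepsilon>0$, strategy $4$ is dominated by $(\frac13,\frac13,\frac13,0)$, and all payoffs lie in $[c,b]$.

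Fix an admissible $h$, and consider initial conditions with $\mu_ih\le h_i\le2\mu_ih$. The total $\sum_iR_i$ solves the renewal equation with stream $\bar U=\sum_ix_iU_i$. Lemma 4 applies to any two of the functions $R_1,\dots,R_4,\sum_iR_i$, with constants independent of the $\mu_i$.

We may also compare each of these functions with the solution $e^{r(v)t}$. If its stream is at most $v$ on an interval $J$, its logarithm increases over $J$ by at most $r(v)|J|+C$. The symmetric lower bound holds if its stream is at least $v$. In particular, frequencies change by bounded factors in bounded time.

*Step 1: $x_4$ stays small.* Let $s=1-x_4$. Since $b+c>2a$,
$$\sum_{i\le3}x_iU_i\ge s(as+bx_4),\qquad\text{while}\qquad U_4=(a+\varepsilon)s+cx_4.$$
Hence $U_4\le\bar U$ whenever $x_4\ge\varepsilon/(b-c)$. If $x_4(0)$ is below this threshold, Lemma 4 gives $x_4(t)\le C_1\varepsilon$ for all $t$, with $C_1$ independent of $\varepsilon$.

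*Step 2: transitions take bounded time.* Let $\eta$ be small. Suppose that $x_4$ and a fixed one of $x_1,x_2,x_3$ are at most $\eta$ throughout an interval $J$. By symmetry, say that it is $x_3$. Then
$$U_2-U_1=(b-a)x_1+(a-c)x_2-(b-c)x_3$$
is bounded below by a positive constant on $J$. By Lemma 4, once $x_1/x_2\le1/\eta$, this ratio is at most $\eta$ at all times of $J$ that are more than some $D(\eta)$ later.

So after removing an interval of length at most $D(\eta)$, $J$ consists of at most two intervals. On each of them, some $x_i$ with $i\le3$ stays at least $1-3\eta$.

*Step 3: the boundary attracts.* On these intervals, $(U_1,U_2,U_3)$ is within $O(\eta)$ of a permutation of $(a,b,c)$, and $\bar U=a+O(\eta)$. Let $\Psi=\ln(x_1x_2x_3)$. Since $r(a)+r(b)+r(c)<3r(a)$, we can fix $\eta$ so that $\Psi$ increases over any such $J$ by at most $C-\kappa|J|$, with $\kappa>0$.

Now fix $\varepsilon\le\eta/C_1$, and $\tau$ with $C-\kappa\tau\le-1$. If $\Psi(t)$ is sufficiently negative, one of $x_1,x_2,x_3$ stays below $\eta$ on $[t,t+\tau]$, and so $\Psi(t+\tau)\le\Psi(t)-1$. Therefore $\Psi(t)\to-\infty$ whenever $\mu_3/\mu_1$ and $\mu_4/\mu_1$ are small enough. These initial conditions contain a nonempty open set.

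*Step 4: strategy 4 survives.* Suppose that $x_4\to0$ along one of these solutions. Choose $\eta'$ so small that $U_4\ge(1+\frac{\varepsilon}{2a})\bar U$ whenever some $x_i$ with $i\le3$ is at least $1-3\eta'$.

For each $\tau'$ and all large $t$, Step 2 applies on $[t,t+\tau']$ with $\eta'$ in place of $\eta$. By Lemma 4,
$$\ln x_4(t+\tau')\ge\ln x_4(t)+\kappa'\tau'-C',$$
with $\kappa'>0$ and $C'$ independent of $\tau'$. For large $\tau'$, this contradicts $x_4\to0$. ∎

### 5.2 The general case

With nonlinear payoffs, as in Hofbauer and Sandholm (2011), both conditions of Theorem 1 are necessary in a single population.

**Theorem 8.** *If $k$ is not clustered (resp. not spaced), there is a six-strategy population game with positive Lipschitz payoffs in which a pure strategy $\mathbf q$ is dominated by a mixed one (resp. a mixed strategy $\mathbf q$ is dominated by a pure one), and*
$$\liminf_{t\to\infty}\prod_ix_i(t)^{q_i}>0$$
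*for a nonempty open set of initial conditions.*

**Proof.** Take $V_1,V_2$ and $V_3=\theta(V_1+V_2)/2$ from the proof of Theorem 2. Let $Q$ be the support of the dominated strategy, so $Q=\{3\}$ or $Q=\{1,2\}$. Choose $\lambda$ such that $\Lambda(V_j)>\lambda$ for $j\in Q$ and $\Lambda(V_j)<\lambda$ for the other $j\le3$. Let $u=1/\hat k(\lambda)$. Strategies $4,5,6$ will form a clock which replaces the opponent.

*The clock.* Fix $\sigma\in(\sigma_0,\lambda)$ and an admissible $h$. The only zero of $1-u\hat k$ with real part at least $\lambda$ is $\lambda$, and it is simple. By the Riemann–Lebesgue lemma, it remains the only zero in a half-plane $\operatorname{Re}z\ge\rho$, for some $\rho\in(\sigma,\lambda)$.

Let $z_0=\lambda+\mathrm i\omega$ and $c=1/\hat k(z_0)$. By Rouché's theorem, for small $\omega>0$, $z_0$ is the only zero of $1-c\hat k$ in this half-plane, and it is simple. Choose such an $\omega$ so that $2\pi/\omega$ is a period of the $V_j$ and $\hat h(z_0)\ne0$.

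Under these conditions on the zeros, the resolvent of the kernel $ck$ is the sum of $Ae^{z_0t}$, with $A\ne0$, and of a function integrable against $e^{-\rho t}$ (Gripenberg et al., 1990, Chapter 7). Hence the solution of $\zeta=g+c\,k*\zeta$ satisfies

$$\zeta(t)=A\,\hat g(z_0)\,e^{z_0t}+O(\|g\|e^{\rho t}),\qquad\|g\|=\sup_t|g(t)|e^{-\sigma t}.\tag{7}$$

The same holds with $(u,\lambda)$ in place of $(c,z_0)$.

Let $\zeta(\mathbf x)=(x_5-x_4)+\mathrm i(x_6-x_4)$, and define

$$U_4=u,\qquad U_5=\frac{ux_4+\operatorname{Re}(c\,\zeta(\mathbf x))}{x_5},\qquad U_6=\frac{ux_4+\operatorname{Im}(c\,\zeta(\mathbf x))}{x_6}.$$

These payoffs are positive when $x_4>0$ and $|\zeta(\mathbf x)|\le\delta_1x_4$, for a small $\delta_1>0$. They make the equations of the clock linear:
$$R_4=h_4+u\,k*R_4,\qquad \zeta(\mathbf R)=\zeta(\mathbf h)+c\,k*\zeta(\mathbf R).$$

Take $\delta$ small, and then $(h_4,h_5,h_6)$ in a small neighbourhood of $(h,(1+\delta)h,h)$. By (7), $R_4\asymp e^{\lambda t}$, the inequality $|\zeta(\mathbf R)|\le\delta_1R_4$ holds at all times, and
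$$\zeta(\mathbf R)/R_4=\xi e^{\mathrm i\omega t}+o(1),\qquad|\xi|\ge2\delta_2>0.$$
The number $\xi$ depends on the initial condition, but $\delta_2$ and the estimates are uniform in the neighbourhood.

*The other payoffs.* For $j=1,2$, let $\varphi_j$ be a positive Lipschitz function on $\mathbb C$ with $\varphi_j(z)=V_j(\omega^{-1}\arg z)$ for $|z|\ge\delta_2$. Let $\varphi_3=\theta(\varphi_1+\varphi_2)/2$. For $j\le3$, define

$$U_j=\varphi_j\Big(\frac{\zeta(\mathbf x)}{x_4}\Big)\ \text{ if }j\notin Q,\qquad U_j=\varphi_j\Big(\frac{\zeta(\mathbf x)}{x_4}\Big)\frac{x_4}{\max(x_4,x_j)}\ \text{ if }j\in Q.$$

The last factor only lowers the payoff of $\mathbf q$, so $\mathbf q$ is dominated as required.

Let $M=\max(1,\max_j\sup\varphi_j/u)$. We use these formulas on the compact convex subset $\Omega$ of the simplex where $|\zeta(\mathbf x)|\le\delta_1x_4$ and $x_1,x_2,x_3\le Mx_4$. On $\Omega$, $x_4$ is bounded away from $0$. We extend the payoffs to the whole simplex by composing with the nearest-point projection onto $\Omega$. This preserves positivity, Lipschitz continuity and domination.

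*The solution stays in $\Omega$.* It suffices to check this for the solution given by the above formulas. Along it, $\varphi_j=(1+o(1))V_j(t+t_0)$ uniformly, where $t_0=\omega^{-1}\arg\xi$.

For $j\le3$ outside $Q$, Lemmas 4 and 5 give $R_j=O(e^{\lambda t})$ uniformly. So $R_j\le R_4$ if $h_j$ is near a small multiple of $h$. For $j\in Q$, take $h_j$ near $h/2$. The birth rate is
$$U_jR_j=\varphi_j\min(R_j,R_4)\le MuR_4,$$
so $R_j\le MR_4$.

*Survival.* Let $j\in Q$. By Lemma 5, there is $\gamma<1$ with $\Lambda(\gamma V_j)=\lambda$. Let $X\asymp e^{\lambda t}$ be the solution which that lemma provides for $\gamma V_j(\cdot+t_0)$. Fix $\gamma'\in(\gamma,1)$. For large $A'$,

$$\int_0^{A'}k(a)\,\gamma'V_j(t+t_0-a)\,X(t-a)\,da>X(t)\qquad\text{for all }t.$$

Choose $t_1$ after which $\varphi_j\ge\gamma'V_j(\cdot+t_0)$. Choose $\mu>0$ such that $\mu X\le R_4$ at all times and $\mu X<R_j$ on $[t_1,t_1+A']$. The displayed inequality excludes a first later time at which $R_j=\mu X$. So $R_j/R_4$, and hence $x_j$, stays bounded away from $0$. ∎

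## 6. Discussion

Since $\Lambda(V)=\lim_T T^{-1}\ln Z_T(V)$ when $k>0$ on $(0,\infty)$, Proposition 3 and the proof of Theorem 2 also answer a purely demographic question. The long-run growth rate is a convex (resp. concave) function of a periodic fertility stream, for every period, if and only if the life history is clustered (resp. spaced). Thus a hedger, whose fertility at each date is the average of those of two equally fast-growing types, never grows faster than them in the first case, and never more slowly in the second.

One might have expected life histories to interpolate between the continuous-time replicator dynamics and the discrete-time one, and therefore to keep the property these two share: elimination of mixed strategies dominated by pure ones. Proposition 6(b) shows otherwise. A life history concentrated near a single age loses this property. The discrete-time result depends on all births being synchronized.

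The results have three limitations.

- Payoffs act on fertility, and all strategies share the same life history. Selection through mortality is different, since growth rates are always convex in death rates (Clairambault et al., 2011).
- The games in Theorems 2, 7 and 8 depend on $k$ and may involve large payoff differences. We make no claim of survival in a fixed game as selection becomes weak.
- For single-population dynamics, we obtain linear payoffs only in the setting of Theorem 7. We do not know whether Theorem 8 always holds with a two-player matrix game.

## Appendix A. Iterative elimination

**Proposition 9.** *Let two populations, each with its own life history, play a bimatrix game with positive payoffs, from interior initial conditions.*

*(a) Pure strategies iteratively dominated by pure strategies are eliminated.*

*(b) If both life histories are clustered, all iteratively dominated pure strategies are eliminated.*

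*(c) A population with a spaced life history eliminates every mixed strategy that is dominated by a pure one once the strategies in (a) are removed.*

**Proof.** Lemma 4 may be applied from any starting time. So the proof of Theorem 1 only needs $U_{\mathbf p}(\mathbf y(t))\ge(1+\varepsilon)U_{\mathbf q}(\mathbf y(t))$ for large $t$. This holds if $\mathbf p$ does strictly better than $\mathbf q$ against each pure strategy of the opponent whose frequency does not tend to zero. The result follows by induction on the rounds of deletion. ∎

## Appendix B. Details on the renewal equation

**Proof of Lemma 4.** Below, constants depend only on $k,h,\tilde h,\underline u,\bar u$ and $\varepsilon$. By (A2), there are $\sigma_0<\sigma<\sigma'$ and $A$ such that

$$\frac{\underline u}2\int_0^Ak(a)e^{-\sigma'a}\,da>1.\tag{8}$$

*Step 1: uniform bounds after restarting.* Let $k^*=R[\underline u/2,k]$ and $h^*=R[\underline u/2,h]$. The function $h^*$ is positive. The function $k^*$ is positive for large $t$, because the $n$th convolution power of $k$ is positive on $(n\alpha,n\beta)$.

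By (8), if either function exceeds $ce^{\sigma't}$ on an interval of length $A$, it does so at all later times. Hence, for some $c>0$ and $t_0$, we have $h^*(t)\ge ce^{\sigma't}$ for $t\ge0$ and $k^*(t)\ge ce^{\sigma't}$ for $t\ge t_0$.

For $\tau\in\{\sigma,\sigma'\}$, let
$$\Phi_\tau(t)=1+\int_0^te^{-\tau v}R(v)\,dv.$$
The renewal equation gives $R(t)\le Ce^{\tau t}\Phi_\tau(t)$, and so $0\le\Phi_\tau'\le C\Phi_\tau$. The resolvent identity $R=h^*+k^**\big((V-\underline u/2)R\big)$ gives
$$R(t)\ge c\,e^{\tau t}\,\Phi_\tau\big((t-t_0)^+\big)\ge c'e^{\tau t}\Phi_\tau(t).$$
Thus $R\asymp e^{\tau t}\Phi_\tau$, uniformly in $V$.

The function $R_s(v)=R(s+v)/R(s)$ solves the renewal equation with stream $V(s+\cdot)$ and forcing term
$$h_s(v)=\frac1{R(s)}\Big[h(s+v)+\int_0^sk(s+v-a)V(a)R(a)\,da\Big].$$
The estimate for $\tau=\sigma$ gives $h_s(v)\le De^{\sigma v}$. The estimate for $\tau=\sigma'$ gives $R_s(v)\ge ce^{\sigma'v}$. The same bounds hold for $\tilde R_s(v)=\tilde R(s+v)/\tilde R(s)$.

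*Step 2: comparison.* Let $X^\theta=R[\theta V(s+\cdot),h_s]$, so that $X^1=R_s$. Let $V^+=(1+\varepsilon)V(s+\cdot)$ and
$$Y(v)=C\tilde R_s(v)-De^{\sigma v}-X^{1+\varepsilon}(v).$$
By Step 1 and Gronwall's lemma, $Y\ge0$ on $[0,A]$ if $C$ is large. For $A\le v\le t-s$, (8) gives
$$Y-k*(V^+Y)\ \ge\ -De^{\sigma v}+2De^{\sigma v}-h_s(v)\ \ge\ 0.$$
Gronwall's lemma, applied to the negative part of $Y$, shows that $Y\ge0$ on $[0,t-s]$. So $X^{1+\varepsilon}\le C\tilde R_s$ on this interval. This proves the lemma for $\varepsilon=0$.

*Step 3: the exponential rate.* By Gronwall's lemma, $X^\theta(v)\le De^{(\sigma+C\theta)v}$. So for a small $\theta<1$, we have $X^1(v)/X^\theta(v)\ge ce^{\kappa'v}$ with $\kappa'>0$.

Now $X^\theta(v)$ is a power series in $\theta$ with nonnegative coefficients, so its logarithm is convex in $\ln\theta$. Therefore
$$\frac{X^{1+\varepsilon}(v)}{X^1(v)}\ge\Big(\frac{X^1(v)}{X^\theta(v)}\Big)^{\ln(1+\varepsilon)/\ln(1/\theta)}.$$
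Together with Step 2, this proves the lemma. ∎

**Proof of Lemma 5.** The argument is standard. For $\lambda>\sigma_0$, consider the operator
$$P\longmapsto\int_0^\infty k(a)e^{-\lambda a}\,V(\cdot-a)P(\cdot-a)\,da$$
on continuous functions with the same period as $V$. It is positive, compact and norm-continuous in $\lambda$. Its spectral radius is therefore continuous in $\lambda$, and it lies between $\hat k(\lambda)\min V$ and $\hat k(\lambda)\max V$. So it equals $1$ for some $\lambda=\Lambda(V)$ in the stated interval.

The Krein–Rutman theorem gives a nonzero fixed point $P\ge0$. It is positive, since the intervals $(n\alpha,n\beta)$ eventually become longer than the period.

On $[0,\infty)$, $X=R[V,\tilde h]$, where $\tilde h(t)=\int_t^\infty k(a)V(t-a)X(t-a)\,da$ is admissible. Lemma 4 gives $R[V,h]\asymp X$. This determines $\Lambda(V)$ uniquely, and shifting $X$ proves shift invariance. Finally, $\Lambda(\theta V)=\lim_t t^{-1}\ln R[\theta V,h](t)$ is convex in $\ln\theta$, hence continuous. ∎

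## Appendix C. Life histories with infertile ages

We complete the proof of Proposition 3(b) by showing that $\Delta>0$ for some $T,F_1,F_2$ whenever $\alpha>0$ or $\beta<\infty$.

Let a nonnegative function concentrate masses $u_j$ near finitely many dates $t_j$. By (3), $Z_T$ tends to
$$\sum_Sw(S)\prod_{t_j\in S}v_j,\qquad v_j=\sum_{m\ge1}\frac{k(0)^{m-1}u_j^m}{m!},$$
where $S$ ranges over the subsets of these dates. Note that $v_j=u_j$ if $k(0)=0$, and that in any case $v_j\sim u_j$ as $u_j\to0$.

We choose two disjoint sets of dates $S_1,S_2$, with $w(S_1),w(S_2)>0$, as follows.

- **If $\alpha=0$ and $\beta<\infty$.** Take $T=1.5\beta$, $S_1=\{0.75\beta\}$ and $S_2=\{0.4\beta,\,1.1\beta\}$. The proper subsets of $S_2$ have zero weight. Use masses of order $M^{-2}$ on $S_1$ and $M^{-1}$ on $S_2$.
- **If $\alpha>0$ and $\beta>1.5\alpha$.** Take $a$ slightly above $\alpha$, $T=3a$, $S_1=\{1.5a\}$ and $S_2=\{a,2a\}$. A set meeting both $S_1$ and $S_2$ has a gap $a/2<\alpha$, hence zero weight. Use masses of order $M^2$ on $S_1$ and $M$ on $S_2$.
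- **If $\alpha>0$ and $\beta\le1.5\alpha$.** Take $a=(\alpha+\beta)/2$, $\eta=3(\beta-\alpha)/8$, $T=3a$, $S_1=\{a-\eta,\,2a-\eta\}$ and $S_2=\{a+\eta,\,2a+\eta\}$. A set meeting both has a gap $2\eta$ or $a\pm2\eta$, hence zero weight. Use masses of order $M$ on both sets.

In each case, as $M\to\infty$, the terms $S=S_1$ and $S=S_2$ have the same order, and all other terms are negligible.

Let $F_1$ carry the masses on $S_1$ and $F_2$ those on $S_2$, with constants chosen so that $Z_T(F_1)\sim Z_T(F_2)$. Then
$$\frac{Z_T\big((F_1+F_2)/2\big)}{Z_T(F_1)}\longrightarrow2^{-|S_1|}+2^{-|S_2|}\le\frac34.$$
So $\Delta>0$ when $M$ is large and $F_1,F_2$ are sufficiently concentrated. ∎

## References

Akin, E. (1980), "Domination or equilibrium", *Math. Biosci.* **50**, 239–250.

Alboszta, J. and J. Miękisz (2004), "Stability of evolutionarily stable strategies in discrete replicator dynamics with time delay", *J. Theor. Biol.* **231**, 175–179.

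Argasinski, K. and M. Broom (2021), "Towards a replicator dynamics model of age structured populations", *J. Math. Biol.* **82**, 44.

Björnerstedt, J., M. Dufwenberg, P. Norman and J. Weibull (1996), "Evolutionary selection dynamics and irrational survivors", in W. Albers et al. (eds.), *Understanding Strategic Interaction*, Springer, 128–148.

Cabrales, A. and J. Sobel (1992), "On the limit points of discrete selection dynamics", *J. Econ. Theory* **57**, 407–420.

Chen, X., Z. Chen, Z. Chen, Y. Yin and X. Zhang (2025), "Rapid mixing on random regular graphs beyond uniqueness", arXiv:2504.03406.

Clairambault, J., S. Gaubert and T. Lepoutre (2011), "Circadian rhythm and cell population growth", *Math. Comput. Modelling* **53**, 1558–1567.

Dekel, E. and S. Scotchmer (1992), "On the evolution of optimizing behavior", *J. Econ. Theory* **57**, 392–406.

Gripenberg, G., S.-O. Londen and O. Staffans (1990), *Volterra Integral and Functional Equations*, Cambridge University Press.

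Hofbauer, J. and W. H. Sandholm (2011), "Survival of dominated strategies under evolutionary dynamics", *Theoretical Economics* **6**, 341–377.

Hofbauer, J. and J. W. Weibull (1996), "Evolutionary selection against dominated strategies", *J. Econ. Theory* **71**, 558–573.

Kingman, J. F. C. (1961), "A convexity property of positive matrices", *Quart. J. Math.* **12**, 283–284.

Mertikopoulos, P. and Y. Viossat (2022), "Survival of dominated strategies under imitation dynamics", arXiv:2209.08416.

Samuelson, L. and J. Zhang (1992), "Evolutionary stability in asymmetric games", *J. Econ. Theory* **57**, 363–391.

Viossat, Y. (2011), "Deterministic monotone dynamics and dominated strategies", arXiv:1110.6246.
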